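# Near-optimal triangulation in time polynomial in the total table size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total table size of a triangulated graph is the sum of the table sizes of its cliques, and it measures the cost of junction tree inference. Let $\tau$ be its minimum over all triangulations of a graph with $n$ nodes, each having at least two states. We prove that for every fixed $\varepsilon>0$ a triangulation with total table size at most $\tau^{1+\varepsilon}$ can be found deterministically in time polynomial in $\tau$. The degree of the polynomial is $O(1/\varepsilon^2)$ in general and $O(1/\varepsilon)$ for binary variables, as in BN2O networks. The same construction finds a triangulation with cliques of size at most $(1+\varepsilon)(tw+1)$ in time $(2^{tw}n)^{O(1/\varepsilon)}$, where $tw$ is the treewidth. To our knowledge, the best ratio previously achieved in time $2^{O(tw)}n^{O(1)}$ was 2.

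## 1 Introduction

A junction tree is an inference structure that stores one probability table for each clique of a triangulated graph. The sum of the sizes of these tables, the total table size (tts), determines the cost of inference. Savicky and Vomlel [17] used this criterion to compare two transformations of BN2O networks, which are two-level networks of noisy-or gates. They proved that the base graph of rank-one decomposition is never worse than the graph of parent divorcing if both are triangulated optimally. They also observed that the minfill heuristic sometimes reverses this order, and that no heuristic they tested won on all networks. This raises the question of how close to the optimum a triangulation method can be guaranteed to come.

Let $\tau$ be the minimum total table size of a graph with $n$ nodes. Computing $\tau$ is NP-hard [19, 6]. Exact methods use exponential search [15] or need special graphs, such as those of treewidth two [6]. However, inference in a junction tree itself takes time at least $\tau$. It is therefore natural to allow the triangulation to take time polynomial in $\tau$, a point of view due to Becker and Geiger [3].

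The known guarantees within this time come from constant-factor approximations of the size of the largest clique [16, 3, 1, 5]. The best of them is the 2-approximation of treewidth by Korhonen [12], which for binary variables gives total table size at most $n\tau^2$. Korhonen and Lokshtanov [13] approximate treewidth within $1+\varepsilon$ in time $tw^{O(tw/\varepsilon)}n^{O(1)}$ and compute it exactly in time $2^{O(tw^2)}n^{O(1)}$. Neither bound is polynomial in $\tau$. Moreover, the largest clique determines the total table size only up to a factor of $n$. An approximation scheme for treewidth in time polynomial in $n$ alone would imply P = NP [7].

In this paper we show that, for fixed $\varepsilon>0$, total table size $\tau^{1+\varepsilon}$ can be reached in time polynomial in $\tau$. We also obtain a $(1+\varepsilon)$-approximation of $tw+1$ in time $(2^{tw}n)^{O(1/\varepsilon)}$.

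Both results come from one family of candidate bags. Consider a clique of size $k$ in an unknown optimal triangulation. Removing $O(1/\varepsilon)$ bags of any tree decomposition scatters it into pieces, with about $\varepsilon k$ of its nodes in each piece. We record only how the clique divides the removed bags, and inside the pieces we use cuts that can be computed from this record. Such cuts can be exchanged one piece at a time, which enlarges the bags by only $O(\varepsilon k)$. The main difficulty is to triangulate the regions left between the cuts so that these losses do not accumulate.

Several ingredients are known. Contracting disjoint paths to adapt a decomposition to a minimum separator goes back to [18, 4]. Its combination with important separators, and the division of a set into $O(1/\varepsilon)$ parts at a loss of $\varepsilon k$, appear in [13]. Lemma 1 is the marking argument used for protrusion decompositions [11]. Lemma 6 adapts the splitting of [12] and the balancing of [16, 5].

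In Section 2 we show how to shrink a set of nodes to a set from a short list. In Section 3 we construct the family and prove that it can imitate every triangulation with cliques of size at most $k$. The algorithms follow in Section 4.

## 2 Frames and cores

We start with notation and three known results. For a set $A$ of nodes, $N(A)$ is the set of nodes outside $A$ with a neighbor in $A$, and $N[A]=A\cup N(A)$. Connectedness and components of a set refer to the subgraph it induces. Two sets are *apart* if they are disjoint and no edge joins them. An *$A$–$B$ separator* is a set that meets every path from $A$ to $B$. A *clique* is a maximal complete set. Logarithms are binary.

**Definition 1.** Each node $v$ of a graph $G$ has $d(v)\ge2$ states, and $d(A)=\prod_{v\in A}d(v)$. A *triangulation* of $G$ is a chordal supergraph on the same nodes. Its *total table size* is the sum of $d(C)$ over its cliques $C$. The minimum of this sum over all triangulations is $tts(G)$. The minimum size of the largest clique is $tw(G)+1$.

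**Definition 2.** A *tree decomposition* is a tree whose vertices carry sets of nodes, called *bags*, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree.

We use the following standard facts. The bags that meet a connected set form a subtree, and every complete set lies in a bag. Making all bags complete gives a triangulation whose cliques are among the bags. Conversely, the cliques of a triangulation are the bags of a tree decomposition. For every set $F$ of nodes some bag *halves* $F$, that is, each component left after its removal contains at most $|F|/2$ nodes of $F$.

**Definition 3.** Let $A_1,\dots,A_s\subseteq A$ be pairwise apart. A *partial decomposition of $A$ with holes $A_1,\dots,A_s$* is a tree decomposition of the subgraph induced by $N[A]\setminus\bigcup_iA_i$ in which each of $N(A),N(A_1),\dots,N(A_s)$ lies in a bag.

A hole may be replaced by its components. We can also *fill* a hole $A_i$ with a partial decomposition of $A_i$, by joining two bags that contain $N(A_i)$. This replaces $A_i$ by the holes of the latter decomposition.

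**Proposition 1 ([12]).** *A tree decomposition of $G$ with at most $n$ bags, each of size at most $2tw(G)+2$, can be found in time $2^{O(tw(G))}n^{O(1)}$.*

Consider the $A$–$B$ separators disjoint from $A\cup B$. The *reach* of such a separator is the set of nodes reachable from $A$ after its removal. The separator is *important* if it is inclusion-minimal and no such separator of at most the same size has a reach that properly contains its reach.

**Proposition 2 ([14, 9], see also [10]).** *There are at most $4^k$ important $A$–$B$ separators of size at most $k$, and they can be listed in time $4^kn^{O(1)}$. Within the same time, given disjoint terminal sets, one can find a smallest set of non-terminal nodes that separates them pairwise, or decide that no such set has at most $k$ nodes.*

**Proposition 3 ([8]).** *Let $\Omega$ be a clique of an inclusion-minimal triangulation of a graph $G$. Then no component of $G-\Omega$ is adjacent to all nodes of $\Omega$, and any two nonadjacent nodes of $\Omega$ are adjacent to a common component of $G-\Omega$.*

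Until the end of Section 3 we fix a connected graph $G$ with node set $V$, where $n=|V|\ge2$. We also fix an integer $k>tw(G)$ and a rational $\varepsilon\in(0,1]$, and put

$$\delta=\varepsilon k/36 .$$

We compute one tree decomposition by Proposition 1 and call its bags *guide bags*. Each has at most $2k$ nodes.

**Definition 4.** A *frame of order $p$* is a union $Z$ of at most $p$ guide bags such that the neighborhood of each component of $G-Z$ is covered by at most two of these bags. The components of $G-Z$ are the *pieces*.

**Lemma 1.** *Given $j$ guide bags, sets $F_i\subseteq V$ and numbers $\delta_i>0$, there is a frame of order $2(j+\sum_i|F_i|/\delta_i)$ that contains the given bags and has $|F_i\cap P|\le\delta_i$ for every $i$ and every piece $P$.*

*Proof.* Root the guide tree and mark the given bags. For each $i$, go through the tree from the leaves upward. Whenever the subtree of the current bag contains more than $\delta_i$ nodes of $F_i$ that have not been discarded, mark the bag and discard these nodes. This marks at most $|F_i|/\delta_i$ bags. Finally, close the marked set under lowest common ancestors, which at most doubles it. Let $Z$ be the union of the marked bags.

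Each component of the unmarked part of the tree has at most two marked neighbors. All bags meeting a piece $P$ lie in one such component, so its marked neighbors cover $N(P)$. When the top bag of this component was examined, no node of $P$ had been discarded. Since that bag was not marked, $|F_i\cap P|\le\delta_i$. □

In the rest of this section, $Z$ is a frame and $\Gamma$ is an induced subgraph of $G$, possibly with additional edges inside $Z$. Neighborhoods and paths are taken in $\Gamma$. Every component of $\Gamma-Z$ lies in a piece.

**Definition 5.** We write $X\preceq X'$ if $X\cap Z\subseteq X'$ and $|X\cap P|\le|X'\cap P|$ for every piece $P$.

This relation is transitive and implies $|X|\le|X'|$.

**Definition 6.** A set $A$ is *anchored at* a set $Y$ if from every $x\in N(A)$ there is a path to $Y$ that meets $N[A]$ only in $x$. The path may consist of $x$ alone. We say that $A$ has an *outer anchor* $r$ if $r\notin N[A]$ and $A$ is anchored at $\{r\}$.

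Both properties pass from a set to its components.

**Definition 7.** Let each node $v$ have a *budget* $b(v)$. For $W\subseteq N[A]$, the pair $(A,W)$ is *feasible* if $\Gamma[N[A]]$ has a tree decomposition in which

- $W$ lies in a bag,
- every bag has at most $k$ nodes, and
- every bag containing a node $v\in A$ has at most $b(v)$ nodes.

Budgets occur only in the analysis. If $(A,W)$ is feasible, $A'\subseteq A$ and $W'\subseteq W\cap N[A']$, then $(A',W')$ is feasible. We call this *restriction*.

**Lemma 2.** *Let $A$ be connected and nonempty, and let $S\subseteq N(A)$. If a tree decomposition of $\Gamma[N[A]]$ has a bag containing $S$, then it has such a bag that meets $A$. In particular, if $(A,S)$ is feasible, then $|S|<\max_{v\in A}b(v)$.*

*Proof.* In the subtree of bags meeting $A$, take the bag closest to the given one. Each node of $S$ occurs in this subtree and in the given bag, hence also in the chosen bag. □

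**Definition 8.** A set $R$ is *tight* if no proper subset $R'$ with $R'\cap Z=R\cap Z$ has $|N(R')\setminus Z|\le|N(R)\setminus Z|$. A *core* of $A$ is an inclusion-minimal set among those that minimize $|N(R)\setminus Z|$ subject to $A\cap Z\subseteq R\subseteq A$.

Every core is tight. Every component of a tight set meets $Z$, since otherwise it could be deleted.

**Lemma 3.** *Let $R$ be a core of $A$ and let $W\subseteq A$.*

1. *We have $N(R)\cup(W\cap R)\preceq N(A)\cup W$.*
2. *If $A$ is anchored at $Y$, then so is $R$.*
3. *If $(A,N(A)\cup W)$ is feasible, then so is $(R,N(R)\cup(W\cap R))$.*

*Proof.* Since $R\cap Z=A\cap Z$, we have $N(R)\cap Z\subseteq N(A)$. For a piece $P$, the set $N(R)\cap P$ depends only on $R\cap(P\cup Z)$. Replacing $R\cap P$ by $A\cap P$ cannot improve $R$, so $|N(R)\cap P|\le|N(A)\cap P|$. As $N(A)$ and $W$ are disjoint, part 1 follows.

In the graph $\Gamma[N[A]]-Z$, the set $N(R)\setminus Z$ separates $N(A\cap Z)\setminus Z$ from $N(A)\setminus Z$. It is a minimum such separator. Indeed, for any separator $M$, the nodes reachable from $A\cap Z$ in $\Gamma-M-(Z\setminus A)$ form a set $R'\subseteq A$ with $N(R')\setminus Z\subseteq M$. Take the disjoint paths given by Menger's theorem, keep their parts from $N(R)\setminus Z$ onward, and add the nodes of $N(R)\cap Z$ as trivial paths. We obtain disjoint paths $\Pi_x$ in $\Gamma[N[A]]$, one from each $x\in N(R)$ to $N(A)$, such that $\Pi_x$ meets $N[R]$ only in $x$.

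Extending $\Pi_x$ by an anchoring path of $A$ proves part 2. For part 3, replace each bag $B$ by

$$(B\cap R)\cup\{x\in N(R):\Pi_x\text{ meets }B\}.$$

The result is a tree decomposition of $\Gamma[N[R]]$ in which no bag has grown. The bag that contained $N(A)\cup W$ now contains $N(R)\cup(W\cap R)$. □

**Lemma 4.** *In time $3^{|Z|}4^kn^{O(1)}$ one can compute a list that includes every tight set $R$ with $|N(R)\setminus Z|\le k$ that is anchored at $Z$ or has an outer anchor.*

*Proof.* Try all possibilities for $R\cap Z$, for $N(R)\cap Z$, and for the outer anchor, if there is one. Let $I$ consist of $Z\setminus N[R]$ and the outer anchor. Put $\Gamma'=\Gamma-(N(R)\cap Z)$ and $M=N(R)\setminus Z$. Then $R$ is the set of nodes reachable from $R\cap Z$ in $\Gamma'-M$. By Proposition 2, it suffices to show that $M$, if nonempty, is an important $I$–$(R\cap Z)$ separator in $\Gamma'$.

Let $O$ be the reach of $M$. Each node of $M$ has a neighbor in $O$, by anchoring. It also has a neighbor in a component of $R$, and that component meets $Z$. Thus $M$ is inclusion-minimal.

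Suppose that a separator $M'$ with $|M'|\le|M|$ has reach $O'\supsetneq O$. Then $M\subseteq O'\cup M'$, and $O'$ contains a node $x\in M$. Let $R'$ be the set reachable from $R\cap Z$ in $\Gamma'-M'$. It avoids $O'\cup M'$, so $R'\subseteq R$. It contains no neighbor of $x$, so $R'\ne R$. Since $N(R')\setminus Z\subseteq M'$, this contradicts tightness. □

## 3 Candidate bags

We use two kinds of bags. Bags of the first kind cut a set into sets listed by Lemma 4, provided that its boundary lies almost entirely in two guide bags. Bags of the second kind connect three listed sets.

### Thin sets

In this subsection we work in $G$.

**Definition 9.** A pair $(D,Y)$ is *thin* if $Y$ is a union of at most two guide bags, $D\subseteq V\setminus Y$ is nonempty, connected and anchored at $Y$, and $|N(D)\setminus Y|\le3\delta$. A *split* of the pair is a set that meets $D$ and is a minimum $L_1$–$L_2$ separator in $G[D\cup L_1\cup L_2]$, for some disjoint $L_1,L_2\subseteq N(D)\setminus Y$. A thin pair without a split is *rigid*.

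**Lemma 5.** *If $(Q,Y)$ is rigid, then $Q$ is tight for some frame $Z\supseteq Y$ of order 14.*

*Proof.* Let $L=N(Q)\setminus Y$. Choose at most two guide bags that together cover as many nodes of $L$ as possible, and let $L'$ be the uncovered part of $L$. By Lemma 1 there is a frame $Z$ of order 14 that contains these bags, the set $Y$, and a node of $Q$, and whose pieces each contain at most $|L'|/2$ nodes of $L'$.

Let $R$ be a core of $Q$ and suppose that $R\ne Q$. As $Q$ is connected and $R\ne\emptyset$, there is a piece $P$ such that $M=N(R)\cap P$ meets $Q$. Put $L_1=L\cap P$ and $L_2=L\setminus N[P]$. Two guide bags cover $N(P)$, so $|L_1|+|L_2|\ge|L'|$. Together with $|L_1|\le|L'|/2$ and Lemma 3, this gives

$$|M|\le|L_1|\le|L_2| .$$

A path from $L_1$ to $L_2$ in $G[Q\cup L_1\cup L_2]$ first leaves $P$ at a node of $Q\cap Z\subseteq R$, so it meets $M$. Hence $M$ is a separator. A separator that avoids $Q$ contains $L_1$ or $L_2$, so it has at least $|M|$ nodes. Therefore some minimum separator meets $Q$, which contradicts rigidity. □

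We say that a bag $B$ can be *charged* to a node $v$ if $|B|\le b(v)+36\delta$.

**Lemma 6.** *Given a thin pair $(D,Y)$, one can compute in time $2^{O(k)}n^{O(1)}$ a partial decomposition of $D$ such that $(Q,Y)$ is rigid for every hole $Q$. If $(D,N(D)\cap Y)$ is feasible, its bags can be charged to nodes of $D$, with at most $\log n+1$ bags per node.*

*Proof.* If the pair is rigid, take the single bag $N(D)$ and use Lemma 2. Otherwise, a split $M$ can be found by trying all $L_1,L_2$ and testing by maximum flow whether some node of $D$ lies in a minimum separator.

We claim that $(D',Y)$ is thin for every component $D'$ of $D\setminus M$. By symmetry, assume that the component of $G[D\cup L_1\cup L_2]-M$ containing $D'$ misses $L_2$. Then $N(D')\subseteq(N(D)\setminus L_2)\cup M$ and $|M|\le|L_2|$, so $|N(D')\setminus Y|\le3\delta$. The nodes of $N(D')\cap N(D)$ keep their anchoring paths. From a node $x\in M\cap D$, Menger's theorem gives a path to $L_2$ with no further node in $M$. It meets $N[D']$ at most in $x$, and we extend it by an anchoring path of $D$. This proves the claim.

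Continue splitting until all remaining sets $Q$ are rigid, and let $W$ be the set of nodes removed from $D$. The split $M$ of a set $D'$ defines a *small bag* $(N(D')\setminus Y)\cup M$ of size at most $6\delta$. Arranged according to the recursion, the small bags form a partial decomposition of $D$ in $G-Y$ whose holes are the sets $Q$. The boundary of each hole lies in a small bag, so we may replace the hole by edges that make its boundary complete. Hence every subset of $W\cup(N(D)\setminus Y)$ is halved in $G[N[D]\setminus Y]$ by a small bag.

Now we build the output by a second recursion, starting with $A=D$. If $A\cap W=\emptyset$, then $A$ is one of the sets $Q$ and becomes a hole. Otherwise choose small bags $B_1$ and $B_2$ that halve $N(A)\setminus Y$ and $A\cap W$, respectively. Create the bag

$$N(A)\cup\big((B_1\cup B_2)\cap A\big)$$

and recurse on the components $A'$ of $A\setminus(B_1\cup B_2)$.

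Since $|N(A')\setminus Y|\le|N(A)\setminus Y|/2+12\delta$, we always have $|N(A)\setminus Y|\le24\delta$. The bag created for $A$ thus has at most $|N(A)\cap Y|+36\delta$ nodes. By restriction and Lemma 2, it can be charged to a node of $A$. The number $|A\cap W|$ is at least halved at each level, so a node lies in at most $\log n+1$ sets $A$ for which a bag is created. □

### Junctions

Let $Z$ and $\Gamma$ be as in Section 2.

**Definition 10.** A triple $(R,R_1,R_2)$ is *admissible* if $R$ is anchored at $Z$, the sets $R_1,R_2\subseteq R$ are apart, and all their components meet $Z$. Let $R_0$ be the set of nodes of $\Gamma$ outside $N[R]$, and put

$$U=N[R]\setminus(R_1\cup R_2),\qquad X_0=N(R),\quad X_1=N(R_1),\quad X_2=N(R_2).$$

A *junction* is a set $J$ with $U\cap Z\subseteq J\subseteq U$ such that no component of $\Gamma-J$ meets two of $R_0,R_1,R_2$. Its *pockets* are the components of $U\setminus(J\cup X_0\cup X_1\cup X_2)$.

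Let $P_1,\dots,P_t$ be the pieces that meet $J\cup X_0\cup X_1\cup X_2$. The *star* of $J$ is a tree with the central bag $J$ and three arms. Arm $i\in\{0,1,2\}$ is the path of bags

$$B_{i,s}=(J\cap Z)\ \cup\bigcup_{h\le s}(X_i\cap P_h)\ \cup\bigcup_{h\ge s}(J\cap P_h),\qquad s=1,\dots,t+1,$$

where $h$ ranges over $1,\dots,t$ and $B_{i,1}$ is joined to $J$. Thus the arm exchanges $J$ for $X_i$ one piece at a time.

**Lemma 7.** *Let $\Omega$ be a set of at most $k$ nodes with at most $\delta$ nodes in each piece. Suppose that an admissible triple has $X_0,X_1,X_2\preceq\Omega$ and has a junction $J^*\preceq\Omega$. Let $J$ be any smallest junction.*

1. *The star of $J$ is a partial decomposition of $R$ whose holes are $R_1$, $R_2$ and the pockets.*
2. *The star has $O(k)$ bags, each of size at most $|\Omega|+\delta$.*
3. *Every pocket $K$ lies in a piece, is anchored at $Z$, and satisfies $N(K)\cap Z\subseteq\Omega$ and $|N(K)\setminus Z|\le2\delta$.*

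*Proof.* Admissibility has the following consequence.

$(*)$ From each $x\in X_i\setminus Z$ there is a path to $Z$ whose other nodes lie in $R_i$.

As $X_i\cap Z\subseteq J$, every node of $X_i\setminus J$ is adjacent to $R_i$. Hence a component of $\Gamma-J$ meets $X_i$ for at most one index $i$. In particular, a node of $X_i\setminus J$ occurs only on arm $i$, and the bags containing any given node form a subtree. An edge inside $J$ lies in the central bag. An edge of $\Gamma[J\cup X_0\cup X_1\cup X_2]$ with an end in $(X_i\setminus J)\cap P_h$ lies in $B_{i,h}$. The last bag of arm $i$ contains $X_i$. A pocket $K$ avoids $Z$, so it lies in a piece $P$, and for some $i$

$$N(K)\subseteq(J\cap Z)\cup\big((J\cup X_i)\cap P\big). \tag{1}$$

This set lies in a bag. Part 1 follows.

A path that joins two of $R_0,R_1,R_2$ and has its inner nodes in $U\setminus Z$ has them all in one piece. Therefore replacing $J\cap P$ by $J^*\cap P$ gives a junction for every piece $P$. All junctions agree on $Z$, so $J\preceq J^*\preceq\Omega$. Consequently $t\le k$ and $|B_{i,s}|\le|\Omega|+\delta$. This proves part 2 and, by (1), the two bounds in part 3.

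It remains to anchor $K$. Let $x\in N(K)\setminus Z$. If $x$ lies in some $X_i$, we use $(*)$, noting that $N[K]\subseteq U$. Otherwise $x\in J$. Since $J\setminus\{x\}$ is not a junction, $x$ is adjacent to two components of $\Gamma-J$ that meet $R_0\cup R_1\cup R_2$. One of them does not contain $K$ and is therefore disjoint from $N[K]$. Walk from $x$ through this component toward $R_0\cup R_1\cup R_2$. The last node before we leave $U$ lies in some $X_i\setminus J$, and from there we continue by $(*)$. □

### The family

For a thin pair $(Q,Y)$, its *local graph* is $G[N[Q]]$ with the set $N(Q)\cap Y$ made complete. It can serve as $\Gamma$ for every frame that contains $Y$. The family $\mathcal B$ of candidate bags is defined in Table 1.

**Table 1.** Construction of $\mathcal B$. All frames have order $p=2(8+36/\varepsilon)$.

> 1. Apply Lemma 4 to $G$ and every frame. For every listed set $Q$ and every $Y$ such that $(Q,Y)$ is thin, perform steps 2–4. In them, $\Gamma$ is the local graph and $L=N_G(Q)\setminus Y$.
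> 2. Apply Lemma 4 to $\Gamma$ and every frame containing $Y$. Let $\mathcal R$ consist of the listed sets, their components, and the set $Q\cup L$.
> 3. For every frame containing $Y$ and every admissible triple from $\mathcal R$ that has a junction of size at most $k$, compute one smallest junction and its star. Put $B\cup L$ into $\mathcal B$ for every bag $B$ of the star.
> 4. For every pocket $K$ of such a junction, every component $D$ of $K\setminus L$, and every $Y'$ such that $(D,Y')$ is thin in $G$, put the bags computed by Lemma 6 into $\mathcal B$.

There are $n^{O(1/\varepsilon)}$ frames, each with $O(k/\varepsilon)$ nodes. A smallest junction is found by Proposition 2 in $\Gamma-(U\cap Z)$. Thus the construction takes time $(2^kn)^{O(1/\varepsilon)}$.

### Imitating a given triangulation

**Lemma 8.** *Let $C$ be a nonempty connected set in $\Gamma$ such that $(C,N(C))$ is feasible. Suppose that $N(C)$ is complete or that $C$ has an outer anchor. Then there is a set $\Omega$ with $N(C)\subsetneq\Omega\subseteq N[C]$ such that $(C,\Omega)$ is feasible and every component of $C\setminus\Omega$ has an outer anchor.*

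*Proof.* Let $\Gamma'$ be $\Gamma[N[C]]$ with $N(C)$ made complete. The decomposition from Definition 7 yields a triangulation of $\Gamma'$. Take an inclusion-minimal triangulation contained in it. Each of its cliques lies in an old bag, so the cliques form a tree decomposition that respects the same size bounds. By Lemma 2 some clique $\Omega$ contains $N(C)$ and meets $C$.

Let $C'$ be a component of $C\setminus\Omega$. By Proposition 3 there is a node $r\in\Omega\setminus N(C')$, and each $x\in N(C')$ is joined to $r$ by an edge of $\Gamma'$ or through another component of $C\setminus\Omega$. If the edge is not in $\Gamma$, then $x,r\in N(C)$ and $C$ has an outer anchor. In this case the anchoring paths of $x$ and $r$ join them outside $N[C]$. Hence $r$ is an outer anchor of $C'$. □

The next lemma is the main step. The nodes of $L$ are added to all bags, but the local graph treats them as ordinary nodes. Consequently a hole inherits at most $\delta$ of them outside the frame, and the losses do not accumulate.

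**Lemma 9.** *Let $(Q,Y)$ be rigid and let $(Q,N(Q)\cap Y)$ be feasible in $G$. Then $Q$ has a partial decomposition in $G$ with the following properties.*

1. *Its bags belong to $\mathcal B$ and can be charged to nodes of $Q$, with $O(k^3/\varepsilon)$ bags per node.*
2. *Every hole $D$ has $|D|\le|Q|/2$. It belongs to a thin pair $(D,Y')$ that is processed in step 4 and for which $(D,N(D)\cap Y')$ is feasible.*

*Proof.* By Lemmas 4 and 5, the pair $(Q,Y)$ occurs in step 1. Let $\Gamma$, $L$ and $\mathcal R$ be the corresponding objects. We first work in $\Gamma$. Put $\beta=\max_{v\in Q}b(v)$, and within this proof give the nodes of $L$ the budget $\beta+3\delta$.

Call a set $C\in\mathcal R$ a *block* if it satisfies the assumptions of Lemma 8. The set $Q\cup L$ is a block. Indeed, its neighborhood $N(Q)\cap Y$ is complete and has fewer than $\beta$ nodes by Lemma 2. So every bag of the assumed decomposition has at most $\beta+3\delta$ nodes, whether it meets $Q$ or not.

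*Decomposing one block.* Let $C$ be a block and take $\Omega$ from Lemma 8. By Lemma 1 there is a frame $Z$ of order $2(3+36/\varepsilon+3+2)=p$ that contains $Y$ and an outer anchor of $C$, unless $C=Q\cup L$, and whose pieces satisfy

$$|P\cap\Omega|\le\delta,\qquad|P\cap L|\le\delta,\qquad|P\cap Q|\le|Q|/2 .$$

All blocks that we use other than $Q\cup L$ will have outer anchors, so $C$ is anchored at $Z$.

Let $C_1,\dots,C_m$ be the components of $C\setminus\Omega$ that meet $Z$. If there are none, put $m=1$ and $C_1=\emptyset$. We construct sets $C=T_0\supseteq T_1\supseteq\dots\supseteq T_m$ such that, with $W_j=N(T_j)\cup(\Omega\cap T_j)$,

- (i) $T_j$ belongs to $\mathcal R$, is anchored at $Z$, and contains $Z\cap C_i$ for all $i>j$;
- (ii) $(T_j,W_j)$ is feasible and $W_j\preceq\Omega$.

Both conditions hold for $j=0$, where $W_0=\Omega$. Given $R=T_{j-1}$, put

$$A_1=R\cap C_j,\qquad A_2=R\setminus\big(N[C_j]\cup(\Omega\cap Z)\big),\qquad J^*=N[R]\setminus(A_1\cup A_2).$$

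Let $R_1$ and $R_2$ be cores of $A_1$ and $A_2$, and set $T_j=R_2$. The sets $A_1,A_2$ are apart and $N(C_j)\subseteq\Omega$, so

$$N(A_1)\cup N(A_2)\subseteq J^*\subseteq W_{j-1}.$$

Restriction and Lemma 3, applied to $A_2$ with $W=\Omega\cap A_2$, give (ii) for $T_j$. Applied to $A_1$ with $W=\emptyset$, they show that $(R_1,N(R_1))$ is feasible and $N(R_1)\preceq\Omega$.

A node of $N(A_2)$ lies in $N(R)$, in $Z$, or in $N(C_j)$. In the last case it has a path to $Z$ through $C_j$, and $C_j$ is disjoint from $N[A_2]$. Hence $A_2$ is anchored at $Z$. Lemmas 3 and 4 now give (i) for $T_j$.

If $C_j\neq\emptyset$, its outer anchor is also an outer anchor of $A_1$. To see this, consider $x\in N(A_1)\setminus N(C_j)$. Then $x\in C_j\cap N(R)$. Since $Z\cap C_j\subseteq R$, the path from $x$ to $Z$ given by (i) must leave $C_j$. We follow it to its first node in $N(C_j)$ and continue along an anchoring path of $C_j$. By Lemmas 3 and 4, $R_1\in\mathcal R$, and the components of $R_1$ are blocks with outer anchors.

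The triple $(R,R_1,R_2)$ is admissible, and $J^*\preceq\Omega$ is a junction for it. So Lemma 7 applies to the star computed for this triple in step 3. For $j<m$ we fill its hole $T_j$ with the next star. For $j=m$ the set $A_2$ misses $Z$, so $T_m=\emptyset$.

We have obtained a partial decomposition of $C$ whose holes are pockets and blocks contained in $C\setminus\Omega$. Since $m=O(k/\varepsilon)$, it has $O(k^2/\varepsilon)$ bags. Choose a node $v_C\in\Omega\cap C$. Each bag has at most $|\Omega|+\delta\le b(v_C)+\delta$ nodes.

*Assembling the blocks.* Start with $Q\cup L$ and fill all blocks recursively, so that only pockets remain as holes. The blocks shrink strictly, so the recursion ends. Then add $L$ to every bag. The result is a partial decomposition of $Q$ in $G$ with bags from $\mathcal B$. Its holes are the components of the sets $K\setminus L$, where $K$ is a pocket.

Different blocks have different nodes $v_C$. If $v_C\in Q$, we charge the bags of $C$ to $v_C$; they have at most $b(v_C)+4\delta$ nodes. At most $|L|\le k$ blocks have $v_C\in L$. Their bags have at most $\beta+7\delta$ nodes, and we charge them to a node of $Q$ with budget $\beta$. This proves part 1.

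*The holes.* Let $K$ be a pocket created for the block $C$, with $\Omega$ and $Z$ as above. Let $D$ be a component of $K\setminus L$, and let $P$ be the piece containing $K$. Then $D\subseteq P\cap Q$, so $|D|\le|Q|/2$ and $D$ has the same neighborhood in $G$ and $\Gamma$. Let $Y'\subseteq Z$ be a union of at most two guide bags that covers $N(P)$. From $N(D)\subseteq N(K)\cup(L\cap P)$ and Lemma 7 we get

$$|N(D)\setminus Y'|\le3\delta,\qquad N(D)\cap Y'\subseteq\Omega .$$

By restriction from $(C,\Omega)$, the pair $(D,N(D)\cap Y')$ is feasible with the original budgets.

Each node of $N(D)$ has a path to $Z$ with no other node in $N[D]$. For nodes of $N(K)$ this follows from Lemma 7, and for nodes of $L$ it holds because $Q$ is anchored at $Y\subseteq Z$ in $G$. Cut the path at its first node in $Z$. It then uses only edges of $G$ and ends in $N(P)\subseteq Y'$. Thus $(D,Y')$ is thin and is processed in step 4. □

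**Theorem 1.** *Given a connected graph $G$ with $n\ge2$ nodes, an integer $k>tw(G)$ and $\varepsilon\in(0,1]$, one can compute in time $(2^kn)^{O(1/\varepsilon)}$ a family $\mathcal B$ with the following property. Let $H$ be any triangulation of $G$ whose cliques have at most $k$ nodes. Then $G$ has a tree decomposition with bags from $\mathcal B$, and its bags can be assigned to cliques of $H$ so that*

- *a bag assigned to a clique $C$ has at most $|C|+\varepsilon k$ nodes, and*
- *each clique is assigned $O(\varepsilon^{-1}k^4\log^2n)$ bags.*

*Proof.* Take the family from Table 1. For each node $v$ choose a largest clique of $H$ containing $v$, and let $b(v)$ be its size. The pair $(V,\emptyset)$ is both rigid and feasible. Apply Lemma 9 to it and fill every hole $D$ by Lemma 6. Each new hole $Q$ belongs to a rigid pair $(Q,Y')$, and $(Q,N(Q)\cap Y')$ is feasible by restriction. So we can repeat both steps.

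Each round at least halves the holes. After at most $\log n+1$ rounds none is left, and we have a tree decomposition of $G$ with bags from $\mathcal B$. In one round a node is charged $O(k^3/\varepsilon+\log n)$ bags. Assign the bags charged to $v$ to the clique chosen for $v$. A clique is chosen for at most $k$ nodes, and $36\delta=\varepsilon k$. □

## 4 Triangulation algorithms

It remains to search the family. We use the usual dynamic programming over components [2, 8].

**Lemma 10.** *Let $G$ be connected and have a tree decomposition with bags from a given family $\mathcal B$. In polynomial time one can find a triangulation whose total table size is at most $\sum_Bd(B)$, summed over the bags of any such decomposition. One can also find a triangulation whose largest clique is no larger than the largest bag of any such decomposition.*

*Proof.* For $C=V$ and for every component $C$ of $G-B'$ with $B'\in\mathcal B$, compute in order of increasing size

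$$c(C)=\min_B\Big(d(B\cap N[C])+\sum_{C'}c(C')\Big).$$

Here $B\in\mathcal B$ contains $N(C)$ and meets $C$, and $C'$ ranges over the components of $C\setminus B$, which are components of $G-B$. An empty minimum is $\infty$. The chosen sets $B\cap N[C]$ form a tree decomposition, which gives a triangulation with total table size at most $c(V)$.

Root any tree decomposition with bags from $\mathcal B$. Starting from $V$, choose for each set $C$ in the recursion the top bag $B$ that meets $C$. This choice is allowed: if $C\neq V$, each node of $N(C)$ occurs both in the previously chosen bag, which is above $B$, and in the subtree of $B$. The sets $C_1,\dots,C_s$ for which the same bag of the tree is chosen are pairwise apart. A sum of numbers that are all at least 2 does not exceed their product, so

$$\sum_id(B\cap N[C_i])\le d\Big(B\setminus\bigcup_iC_i\Big)\sum_id(B\cap C_i)\le d(B).$$

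This proves the first statement. For the second, replace table sizes by cardinalities and sums by maxima. □

**Theorem 2.** *For every graph $G$ with $n$ nodes and every $\varepsilon\in(0,1]$, a triangulation whose cliques have at most $(1+\varepsilon)(tw(G)+1)$ nodes can be found in time $(2^{tw(G)}n)^{O(1/\varepsilon)}$.*

*Proof.* Treat each component with at least two nodes separately. Proposition 1 gives an integer $k$ with $tw(G)+1\le k\le2(tw(G)+1)$. Apply Theorem 1 with $k$ and $\varepsilon/2$, and then Lemma 10. □

**Theorem 3.** *Fix $\varepsilon\in(0,1]$. There is a deterministic algorithm that, given a graph $G$ and numbers of states $d(v)\ge2$, finds a triangulation with total table size at most $tts(G)^{1+\varepsilon}$ in time polynomial in $tts(G)$. The degree of the polynomial is $O(1/\varepsilon^2)$, and it is $O(1/\varepsilon)$ if all variables are binary.*

*Proof.* Total table size is additive over components, so we may assume that $G$ is connected. Put $\tau=tts(G)$ and note that $n\le\tau$. If $n$ is below a constant depending on $\varepsilon$, we try all triangulations. Thus we may assume that $\tau$ is sufficiently large.

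For an integer $q\ge1$, let $G_q$ arise from $G$ by replacing each node $v$ with a complete set of $\lceil q\log d(v)\rceil$ copies. Copies of adjacent nodes are adjacent. A triangulation of $G$ lifts to a triangulation of $G_q$, in which a clique $C$ becomes a clique of size at most $(q+1)\log d(C)$. Conversely, for a set $B$ of copies, let $\pi(B)$ be the set of nodes all of whose copies lie in $B$. Then $d(\pi(B))\le2^{|B|/q}$. The map $\pi$ turns a tree decomposition of $G_q$ into one of $G$, because complete sets lie in bags and intersections of subtrees are connected.

First apply Proposition 1 to $G_1$. Its bags have at most $4\log\tau$ nodes. A triangulation has at most $n$ cliques, so we obtain a triangulation of $G$ with total table size $\tau_0$, where $\tau\le\tau_0\le\tau^5$.

Now put $q=\lceil12/\varepsilon\rceil$ and $k=\lfloor(q+1)\log\tau_0\rfloor\le10q\log\tau$. Apply Theorem 1 to $G_q$ with $k$ and accuracy $1/q$, and apply Lemma 10 to $G$ and the family $\pi(\mathcal B)$. This takes time $\tau^{O(q^2)}$.

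For the analysis, let $H$ in Theorem 1 be the lift of an optimal triangulation of $G$. A bag $B$ assigned to the lift of a clique $C$ satisfies

$$d(\pi(B))\le d(C)^{1+1/q}\,2^{k/q^2}\le d(C)\,\tau^{11/q}.$$

Each clique is assigned $(q\log\tau)^{O(1)}$ bags. The total table size of the output is therefore at most

$$(q\log\tau)^{O(1)}\,\tau^{1+11/q}\le\tau^{1+\varepsilon}.$$

If all variables are binary, apply Theorem 1 directly to $G$, with $k=\lfloor\log\tau_0\rfloor$ and accuracy $1/q$. A bag assigned to $C$ then has table size at most $d(C)\,\tau^{5/q}$, and the time is $\tau^{O(q)}$. □

**Corollary 1.** *Let $G_{BROD}$ and $G_{PD}$ be the base rank-one decomposition graph and a parent divorcing graph of a BN2O network, as defined in [17]. For fixed $\varepsilon\in(0,1]$, one can find in time polynomial in $tts(G_{BROD})$ a triangulation of $G_{BROD}$ with total table size at most $tts(G_{PD})^{1+\varepsilon}$, without constructing $G_{PD}$.*

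*Proof.* Corollary 1 of [17] states that $tts(G_{BROD})\le tts(G_{PD})$. Apply Theorem 3. □

## 5 Conclusions

We have shown that the logarithm of the minimum total table size can be approximated within any fixed factor greater than one, in time polynomial in that minimum. This holds for all graphs and all numbers of states greater than one. The same family of bags gives a treewidth approximation scheme that is single-exponential in the treewidth for every fixed accuracy.

These are worst-case results. The degrees of the polynomials are large, and we have not implemented the method, so we do not claim that it replaces minfill in practice. We do not know whether the exponent of $n$ in Theorem 2 can be made independent of $\varepsilon$, as it is in [13], while keeping the single-exponential dependence on the treewidth.
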